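# Plug-in Self-Calibration with Complex Gaussian Sensing: One Measurement per Gain Parameter When Their Fraction Is Small

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-calibration is the recovery of a structured signal $c\in\mathbb C^P$ from $y=\mathrm{Diag}(d)\Psi c\in\mathbb C^M$ when the gains $d$ are only known to lie in an $L$-dimensional subspace. We handle the gains by a second, non-separable denoiser inside a plug-in message passing algorithm. Its error is bounded by a state evolution that equals, up to a small second-order term, that of *calibrated* compressed sensing with $M-L$ measurements.

We assume noiseless measurements, a complex Gaussian $\Psi$ with $M\asymp P$, gains with comparable geometric and quadratic means, a Lipschitz phase-equivariant signal denoiser, and $L\le\lambda_0M$ for a small constant $\lambda_0$. The gain subspace is arbitrary.

Under these assumptions, a signal with a fixed fraction of nonzero entries is recovered exactly, in polynomial time and with high probability, from $L+D+\varepsilon P$ measurements. Here $D$ is the $\ell_1$ phase transition for known gains. Unstructured signals are recovered from $L+P+\varepsilon P$ measurements, which matches the number of unknowns. In both cases $\lambda_0$ does not depend on $\varepsilon$. A low-degree bound suggests that sparse recovery needs some restriction on $L/M$.

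## 1 Introduction

Many sensing systems observe an unknown signal $c\in\mathbb C^P$ through measurements
$$y=\mathrm{Diag}(d)\,\Psi c\in\mathbb C^M,\qquad d=Hb, \tag{1}$$
where $\Psi$ and $H\in\mathbb C^{M\times L}$ are known but the gain parameters $b$ are not. This is the *self-calibration* problem [9]. When $H$ consists of $L$ consecutive Fourier columns, it is blind deconvolution of a channel with $L$ taps [8]. The pair $(b,c)$ can be determined only up to scaling.

With known gains, the problem has a sharp theory. *Approximate message passing* (AMP) [2] accepts a plug-in denoiser for $c$ [5], and a scalar *state evolution* (SE) predicts its error [3, 4, 7]. The number $D$ of measurements needed is then read off from the denoiser's error in Gaussian noise [6].

Fletcher, Rangan, Sarkar and Schniter [1] extended plug-in SE to vector AMP (VAMP) with rotationally invariant matrices. They also lifted (1) to a linear problem in $cb^{\mathsf T}$, and found experimentally that plug-in VAMP recovers sparse signals in a larger region than convex relaxation. Their theorem does not cover this experiment, because the lifted matrix is not rotationally invariant. This leaves a basic question: how many measurements does a plug-in method lose by not knowing the gains?

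For generic bases, more than $L+K$ measurements identify a $K$-sparse signal [15]. The guarantees for efficient algorithms are much coarser:

- SparseLift [9] uses order $LK$ measurements, up to logarithms.
- For unstructured signals and Fourier $H$, convex and nonconvex methods use $\max(L,P)$ times logarithmic and coherence factors [8, 10, 11].
- Other additive bounds have unspecified constants or logarithms, and take $H$ to be Gaussian [12, 13] or the gains to be nearly constant [14].

The message passing methods in [16, 17] were derived heuristically.

Our main contribution is to show that the loss is $L$ measurements, with constant one:
$$M\ \ge\ L+D+\varepsilon P \tag{2}$$
suffices. We prove this for noiseless complex Gaussian sensing with $M\asymp P$, for every $H$, and for gains satisfying a flatness condition. It needs $L\le\lambda_0M$, where $\lambda_0>0$ does not depend on $\varepsilon$. It applies to Lipschitz, phase-equivariant denoisers with a second-order margin (Definition 1), and gives any fixed accuracy. For sparse and for unstructured signals, we verify the margin and obtain exact recovery. To our knowledge, no earlier efficient method has a guarantee with these constants, even for Fourier $H$.

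The algorithm is not lifted VAMP. It applies the modular idea of [1] on the measurement side, by making calibration itself a non-separable denoiser. Most of the work is to control the error of that denoiser to second order, uniformly over subspaces. Proofs are in the appendices.

## 2 Review of Plug-in AMP and a Blind Version

We write $\langle a,b\rangle=a^*b$ and $\mathrm{sgn}(a)=a/|a|$. Products, quotients and squares of vectors are componentwise. We normalize $\|c\|=1$, and set $z=\Psi c$ and $\mathcal S=\mathrm{Range}(H)$. The letter $w$ denotes a $\mathcal{CN}(0,I)$ vector.

Suppose first that the gains are known. AMP then supplies its denoiser $g_1$ with an input that behaves as $c+\tau_jw/\sqrt P$, and the squared errors $V_j$ obey
$$\tau_j^2=\frac PM V_j,\qquad V_{j+1}=\mathbb E\big\|g_1(c+\tau_jw/\sqrt P,\tau_j)-c\big\|^2. \tag{3}$$

Algorithm 1 is a blind version, organized like generalized AMP [18]. It maintains a noisy version $p$ of $z$ and a noisy version $r$ of $c$. A *calibration denoiser* $g_2$ estimates the error in the measurement-side estimate, using the fact that $y/z\in\mathcal S$.

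> **Algorithm 1: Self-calibrating AMP**
>
> **Require:** denoisers $g_1,g_2$ and a schedule $(V_j,\tau_j)$. Put $t_j^2=V_j/(1-V_j)$.
>
> Compute $(\hat c_0,p)$ by the spectral method of Appendix D.1. For $j=0,\dots,k-1$, draw fresh standard complex Gaussian vectors $n\in\mathbb C^M$ and $n'\in\mathbb C^P$, and do the following.
>
> *Calibration*
> 1. $\sigma^2=t_j^2+1-\|\hat c_j\|^2,\quad \tilde p=p+\sigma n,\quad g=g_2((1-V_j)\tilde p,V_j)$
> 2. $\alpha=\langle n,g\rangle/\sigma,\quad \nu=\big(\langle\tilde p,g\rangle-\alpha(1+t_j^2)\big)/P$
> 3. $r=(\Psi^*g-\alpha\hat c_j)/(\nu P),\quad g\leftarrow g/\nu$
>
> *Denoising*
>
> 4. $\sigma^2=\tau_j^2-\|g\|^2/P,\quad \tilde r=r+\sigma n'/\sqrt P,\quad x=g_1(\tilde r,\tau_j)$
> 5. $\alpha=\langle n',x\rangle/(\sigma\sqrt P),\quad \nu=\langle\tilde r,x\rangle-\alpha\tau_j^2$
> 6. $\hat c_{j+1}=x/\nu,\quad p=(\Psi x-\alpha g)/\nu$

The injected noise brings each input to its scheduled noise level. It also measures the Onsager coefficients $\alpha$ without derivatives, in the spirit of Monte Carlo divergence estimates [5] and the coupled bootstrap [21]. This matters because $g_2$ is discontinuous.

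## 3 The Two Denoisers

### 3.1 Signal denoisers

**Assumption 1.** For each $\tau>0$, the map $g_1(\cdot,\tau):\mathbb C^P\to\mathbb C^P$ is Lipschitz uniformly in $P$. It is also phase-equivariant: $g_1(\mu r,\tau)=\mu g_1(r,\tau)$ whenever $|\mu|=1$.

Since scale is not identifiable, the *error function* allows a rescaling, which the algorithm need not know:
$$\mathcal E(\tau):=\limsup_{P\to\infty}\ \min_{|a|\le2}\ \mathbb E\big\|a\,g_1(c+\tau w/\sqrt P,\tau)-c\big\|^2 .$$

**Definition 1.** The denoiser has *dimension* $D=\Delta P$ *with margin* $\kappa>0$ if
$$\mathcal E(\tau)\le\frac{\Delta\tau^2}{1+\kappa\Delta\tau^2}\qquad\text{whenever }\Delta\tau^2\le1 .$$

With $\kappa=0$ and no rescaling, this is the usual condition under which (3) tends to zero for $M>D$. The following examples are checked in Appendix A.

**Unstructured signals.** The identity has dimension $P$ with margin $1$.

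**Sparse signals.** Let $c$ have at most $\varrho P$ nonzero entries, where $0<\varrho<1$. Complex soft thresholding has dimension $\Delta(\varrho)P$, where
$$\Delta(\varrho)=\min_{\vartheta\ge0}\Big\{\varrho(1+\vartheta^2)+(1-\varrho)\,\mathbb E(|w_1|-\vartheta)_+^2\Big\}. \tag{4}$$
Its margin depends only on $\varrho$. The curve (4) is the complex $\ell_1$ phase transition for known gains [19].

**Proximal denoisers.** Let $f$ be a seminorm such that
$$\mathbb E\,\mathrm{dist}^2(w,\vartheta\,\partial f(c))\le D\quad\text{for some }\vartheta\ge0. \tag{5}$$
For every $\kappa>0$, its proximal map at level $\vartheta\tau/\sqrt P$ has dimension $(1+\kappa)D$ with margin $\kappa$. This covers group thresholding and singular-value thresholding.

### 3.2 The calibration denoiser

Fix $V\in(0,1)$. The denoiser $g_2$ is designed for the model
$$z=\omega+\xi,\qquad \omega\sim\mathcal{CN}(0,(1-V)I),\quad \xi\sim\mathcal{CN}(0,VI),\qquad y=dz, \tag{6}$$
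with $\omega$ and $\xi$ independent. It sees $\omega$, $y$ and $\mathcal S$, and estimates $\xi$. It uses constants $A\ge1$, $R\ge2A$ and $e_*\ne0$, which are fixed in Appendix C.

Let $\psi:\mathbb C\to\mathbb C$ be obtained by joining, with a smooth cutoff, the two formulas
$$\psi(u)=\frac{u-1}{|u|^2}\quad(|u-1|\le\theta_0),\qquad \psi(u)=\frac{u-1}{(1+|u-1|^2)^{1/4}}\quad(|u-1|\ge2\theta_0).$$
The second is the gradient of a function with bounded, positive definite Hessian. On $|u-1|\le2\theta_0$, the Jacobian of $\psi$ is $I+O(\theta_0)$. We can therefore fix $\theta_0\le1/10$ so that $\psi$ is Lipschitz and strictly monotone. Also let
$$\phi(u)=(1/u-1)\,\mathbb 1\{|u-1|\le1/2\}.$$

**Main coordinates.** Let $\mathcal G=\{m:A\sqrt V\le|\omega_m|\le R\}$. Find $\hat s\in\mathcal S$ such that $u=\omega\hat s/y$ satisfies
$$\sum_{m\in\mathcal G}|\omega_m|^2\,\psi(u_m)\,\overline{\omega_ms_m/y_m}=0\qquad\text{for all }s\in\mathcal S. \tag{7}$$
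For $m\in\mathcal G$, output $\omega_m\phi(u_m)$. Near $u=1$, (7) is a quasi-likelihood equation in the sense of [22]. The monotone extension makes it efficiently solvable.

**Small coordinates.** Split the indices into $I_0,I_1$ by fair coins. For $i=0,1$, compute
$$\tilde s^{\,i}\in\arg\min_{s\in\mathcal S}\sum_{m\in I_i}\big|\mathrm{sgn}(\omega_m)s_m/y_m-1\big|. \tag{8}$$
For $m\notin I_i$ with $|\omega_m|<A\sqrt V$, output $e_*y_m/\tilde s^{\,i}_m-\omega_m$ if this is defined and has modulus at most $A\sqrt V$. All remaining outputs are zero.

Call $z$ and the split the *environment*. An event holds *with overwhelming probability* if there is a set $\mathcal A$ of environments with
$$\mathbb P(\mathcal A)\to1,\qquad \mathbb P(\mathcal A\cap\text{failure})\le e^{-\Omega(M)}.$$

**Proposition 1.** For every $V_0<1$ and $\kappa>0$ there is $\lambda_0>0$ with the following property. Suppose that $\dim\mathcal S\le L\le\lambda_0M$ and that $d\in\mathcal S$ has no zero entry. Then, for each fixed $V\in(0,V_0]$, with overwhelming probability under (6),
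$$\|g_2(\omega,V)-\xi\|^2\le VL+\kappa V^2M. \tag{9}$$
The bounds are uniform in $\mathcal S$ and $d$, and $\mathcal A$ depends only on the moduli $|z_m|$ and the split.

*Proof.* See Appendix C. ∎

The term $VL$ is the error one would get if $z$ were known to lie in a linear space of dimension $L$. In fact $z$ lies on the curved set $y/\mathcal S$. The order of the correction is essential. At the threshold the first-order terms of the SE cancel, and even a correction $V^2L\log(1/V)$ would make $\lambda_0$ depend on $\varepsilon$.

## 4 Large System Limit Analysis

### 4.1 System model

We consider a sequence of problems (1) with $P\to\infty$. "With high probability" (w.h.p.) means with probability tending to one.

**Assumption 2.** The entries of $\Psi$ are i.i.d. $\mathcal{CN}(0,1)$, and $H,b,c$ are deterministic. For constants $\gamma,\delta\in(0,1]$, we have $\delta\le M/P\le1/\delta$ and
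$$\Big(\prod_m|d_m|^2\Big)^{1/M}\ \ge\ \frac\gamma M\sum_m|d_m|^2>0. \tag{10}$$

Condition (10) bounds the spectral flatness of the gains from below. Unlike the usual incoherence condition, it allows large peaks but excludes zero gains.

For example, let $H$ consist of any $L\to\infty$ Fourier or Hadamard columns, and let $b\sim\mathcal{CN}(0,I)$ be independent of $\Psi$. The covariance of $\log|d_m|^2$ and $\log|d_n|^2$ is at most a constant times the squared correlation of $d_m$ and $d_n$, and these squares sum to $M^2/L$. The ratio of the two means in (10) therefore tends to $e^{-0.577\ldots}$, and (10) holds w.h.p. with $\gamma=1/2$.

Running times count arithmetic operations and calls to $g_1$. Constants that do not depend on $P$ are treated as precomputed.

### 4.2 State evolution

**Theorem 1.** Fix $\gamma,\delta,\kappa\in(0,1]$ and put $V_0=4/(4+\gamma\delta)$. There is $\lambda_0=\lambda_0(\gamma,\delta,\kappa)>0$ for which the following holds.

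Suppose that Assumptions 1 and 2 hold, that $L\le\lambda_0M$, and that $(M-L)/P\ge\delta_{\rm eff}$ for a constant $\delta_{\rm eff}>0$. Let $V_1,\dots,V_k\in(0,V_0]$ be any fixed numbers such that
$$\tau_j^2=\frac{V_j}{\delta_{\rm eff}(1-\kappa V_j)},\qquad V_{j+1}>\mathcal E(\tau_j). \tag{11}$$
Then Algorithm 1 runs in polynomial time, and w.h.p. $\sin^2\angle(\hat c_j,c)<V_j$ for all $j\le k$.

*Proof.* See Appendix D. ∎

Apart from the factor $1-\kappa V_j$, this is the calibrated recursion (3) with $M$ replaced by $M-L$. The theorem is an upper bound on the error.

### 4.3 The recovery threshold

**Theorem 2.** Fix $\gamma,\delta,\kappa\in(0,1]$. There is $\lambda_0=\lambda_0(\gamma,\delta,\kappa)>0$ such that the following holds for every $\varepsilon>0$. Suppose that Assumptions 1 and 2 hold, that the denoiser has dimension $D$ with margin $\kappa$, and that
$$L\le\lambda_0M,\qquad M\ge L+D+\varepsilon P .$$

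(a) For each fixed $\eta>0$, Algorithm 1 with $O(\log(1/\eta))$ iterations returns $\hat c$ with $\sin\angle(\hat c,c)\le\eta$ w.h.p.

(b) Suppose also that a known seminorm $f$ satisfies (5). Then w.h.p., simultaneously for all $t$, solving $t$ further convex programs yields $c^t$ with $\sin\angle(c^t,c)\le2^{-t}$. For $f=\|\cdot\|_1$ and $f=0$, the total time is polynomial in $P$ and $t$.

*Proof.* See Appendix E. ∎

We call the conclusion of (b) *exact recovery*. The gains follow from $d=y/\Psi c$.

## 5 Applications

### 5.1 Sparse self-calibration

Soft thresholding and $f=\|\cdot\|_1$ give a guarantee for the complex version of the problem simulated in [1].

**Corollary 1.** Fix $\varrho\in(0,1)$. Suppose that Assumption 2 holds, that $c$ has at most $\varrho P$ nonzero entries, and that $L\le\lambda_0(\gamma,\delta,\varrho)M$. For every $\varepsilon>0$, exact recovery is possible w.h.p. in polynomial time when
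$$M\ge L+\Delta(\varrho)P+\varepsilon P .$$

No condition is placed on the nonzero values. When $L\asymp P$, this count is linear in $P$, whereas the SparseLift guarantee is at least quadratic.

### 5.2 Blind deconvolution

**Corollary 2.** Suppose that Assumption 2 holds, that $H$ has rank $L$, and that $L\le\lambda_0(\gamma,\delta)M$. For every $\varepsilon>0$, exact recovery of an arbitrary $c$ is possible w.h.p. in polynomial time when $M\ge L+P+\varepsilon P$. When $M<L+P-1$, the data do not determine $(b,c)$ up to scaling.

*Proof.* Apply Theorem 2 with the identity denoiser and $f=0$. For the converse, every component of the complex variety defined by the $M$ equations (1) has dimension at least $L+P-M\ge2$. The scalings of $(b,c)$ have dimension one. ∎

Thus, in this range of $L/M$, the computational and information-theoretic thresholds agree to leading order.

### 5.3 The restriction on $L/M$

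The next result is evidence, in the low-degree framework [31], that Corollary 1 needs some bound on $L/M$.

**Proposition 2.** Let $K,L,M\asymp P$, with $M/L$ an integer and $M^2\le(1-\varepsilon)LP$. Let $d$ be constant on $L$ equal blocks, with independent uniform unit-modulus values. Let $c$ have a uniform support of size $K$, and entries of modulus $K^{-1/2}$ with independent uniform phases. Write $\mathbb E_0$ for the model in which $y\sim\mathcal{CN}(0,I)$ is independent of $\Psi$.

Then there are constants $a,C>0$ such that every polynomial $F$ of degree at most $aP$ in the real and imaginary parts of $(\Psi,y)$ satisfies $|\mathbb EF|^2\le C\,\mathbb E_0|F|^2$.

*Proof.* See Appendix F. ∎

For small $K/P$, these hypotheses are compatible with (2). The proposition is not a lower bound against all efficient algorithms.

## 6 Conclusions

For noiseless complex Gaussian sensing with flat gains and small $L/M$, plug-in message passing calibrates itself at a cost of one measurement per gain parameter, whatever the gain subspace.

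The constant $\lambda_0$ from our proof is small and has not been optimized. We do not treat measurement noise or lifted VAMP itself. The real-valued model is also not covered, because the proof uses that a complex Gaussian has modulus below $t$ with probability $O(t^2)$.

## References

[1] A. K. Fletcher, S. Rangan, S. Sarkar, P. Schniter, "Plug-in estimation in high-dimensional linear inverse problems: A rigorous analysis," arXiv:1806.10466, 2018.

[2] D. Donoho, A. Maleki, A. Montanari, "Message-passing algorithms for compressed sensing," *PNAS*, 2009.

[3] M. Bayati, A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, 2011.

[4] R. Berthier, A. Montanari, P.-M. Nguyen, "State evolution for approximate message passing with non-separable functions," *Inf. Inference*, 2020.

[5] C. Metzler, A. Maleki, R. Baraniuk, "From denoising to compressed sensing," *IEEE Trans. Inf. Theory*, 2016.

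[6] D. Donoho, I. Johnstone, A. Montanari, "Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising," *IEEE Trans. Inf. Theory*, 2013.

[7] V. T. Kunde, A. Mirri, J.-F. Chamberland, E. Paolini, "Complex approximate message passing with non-separable denoising," arXiv:2604.21115, 2026.

[8] A. Ahmed, B. Recht, J. Romberg, "Blind deconvolution using convex programming," *IEEE Trans. Inf. Theory*, 2014.

[9] S. Ling, T. Strohmer, "Self-calibration and biconvex compressive sensing," *Inverse Problems*, 2015.

[10] X. Li, S. Ling, T. Strohmer, K. Wei, "Rapid, robust, and reliable blind deconvolution via nonconvex optimization," arXiv:1606.04933.

[11] Y. Chen, J. Fan, B. Wang, Y. Yan, "Convex and nonconvex optimization are both minimax-optimal for noisy blind deconvolution under random designs," arXiv:2008.01724.

[12] K. Lee, Y. Li, M. Junge, Y. Bresler, "Blind recovery of sparse signals from subsampled convolution," arXiv:1511.06149.

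[13] V. Charisopoulos, D. Davis, M. Díaz, D. Drusvyatskiy, "Composite optimization for robust rank one bilinear sensing," *Inf. Inference*, 2021.

[14] V. Cambareri, L. Jacques, "Through the haze: A non-convex approach to blind gain calibration for linear random sensing models," arXiv:1610.09028.

[15] Y. Li, K. Lee, Y. Bresler, "Identifiability and stability in blind deconvolution under minimal assumptions," arXiv:1507.01308.

[16] J. Parker, P. Schniter, "Parametric bilinear generalized approximate message passing," arXiv:1508.07575.

[17] C. Schülke, F. Caltagirone, L. Zdeborová, "Blind sensor calibration using approximate message passing," arXiv:1406.5903.

[18] S. Rangan, "Generalized approximate message passing for estimation with random linear mixing," *ISIT*, 2011.

[19] A. Maleki, L. Anitori, Z. Yang, R. Baraniuk, "Asymptotic analysis of complex LASSO via complex approximate message passing," *IEEE Trans. Inf. Theory*, 2013.

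[20] S. Oymak, B. Hassibi, "Sharp MSE bounds for proximal denoising," *Found. Comput. Math.*, 2016.

[21] N. Oliveira, J. Lei, R. Tibshirani, "Unbiased risk estimation in the normal means problem via coupled bootstrap techniques," arXiv:2111.09447.

[22] R. Wedderburn, "Quasi-likelihood functions, generalized linear models, and the Gauss–Newton method," *Biometrika*, 1974.

[23] T. Rothvoss, "Constructive discrepancy minimization for convex sets," *SIAM J. Comput.*, 2017.

[24] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Comm. Math. Phys.*, 2014.

[25] M. Mondelli, R. Venkataramanan, "Approximate message passing with spectral initialization for generalized linear models," *AISTATS*, 2021.

[26] A. Bloemendal, B. Virág, "Limits of spiked random matrices I," *Probab. Theory Relat. Fields*, 2013.

[27] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," Lecture Notes in Math. 1317, 1988.

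[28] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," Lecture Notes in Math. 1206, 1986.

[29] H. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. AMS*, 1968.

[30] G. Korpelevich, "The extragradient method for finding saddle points and other problems," *Ekonomika i Mat. Metody*, 1976.

[31] D. Kunisky, A. Wein, A. Bandeira, "Notes on computational hardness of hypothesis testing," arXiv:1907.11636.

---

# Supplementary Material

## A Details on Example Denoisers

All three denoisers are nonexpansive and phase-equivariant.

**Unstructured signals.** The choice $a=1/(1+\tau^2)$ gives error $\tau^2/(1+\tau^2)$.

**Proximal denoisers.** For $s\in\vartheta\,\partial f(c)$, the denoiser maps $c+\tau s/\sqrt P$ to $c$. Nonexpansiveness and (5) give the standard bound $\mathcal E(\tau)\le D\tau^2/P$ [20]. With $\Delta=(1+\kappa)D/P$, this equals $\Delta\tau^2/(1+\kappa)$, which is at most the bound in Definition 1.

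**Sparse signals.** Let $\vartheta>0$ attain (4), and let $S(a)=(|a|-\vartheta)_+\mathrm{sgn}(a)$. With $\tilde c=\sqrt Pc/\tau$, the denoiser outputs $\hat c=\tau S(\tilde c+w)/\sqrt P$. Fix a set of $K=\lfloor\varrho P\rfloor$ indices containing the support, and put $x=\Delta(\varrho)\tau^2\le1$.

The scalar risk $\mathbb E|S(a+w_1)-a|^2$ is continuous in $a$ and equals $\mathbb E(|w_1|-\vartheta)_+^2$ at zero. It is strictly below $1+\vartheta^2$, because
$$|S(a+w_1)-a|\le|w_1-\vartheta\,\mathrm{sgn}(a)|,$$
with strict inequality on a set of positive probability. Hence $\mathbb E\|\hat c-c\|^2\le x$. The same coordinatewise computation gives (5) with $D=\Delta(\varrho)P$.

Let $B=B(\varrho)$ be large. If at least $K/2$ of the chosen indices have $|\tilde c_i|\le B$, compactness gives
$$\mathbb E\|\hat c-c\|^2\le(1-\kappa)x\le x-\kappa x^2$$
for some $\kappa(\varrho)>0$. Otherwise, writing $S_i=S(\tilde c_i+w_i)$,
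$$\mathbb E\,\mathrm{Re}\langle\hat c,\hat c-c\rangle=\frac{\tau^2}P\sum_i\mathbb E\big[\mathrm{Re}(\bar S_iw_i)-\vartheta|S_i|\big]\le\frac{\tau^2}P\Big[P-\frac{\vartheta K}2(B-\vartheta-1)\Big]\le-x .$$
Since $\mathbb E\|\hat c\|^2\le4$, the choice $a=1+x/4$ then gives error at most $x-x^2/4$. Both cases suffice, because $x-\kappa x^2\le x/(1+\kappa x)$.

## B Preliminary Results

Besides standard concentration inequalities, we use four published facts.

- **Gordon [27].** Let $G$ have $n$ rows of i.i.d. real $\mathcal N(0,1)$ entries, and let $\mathcal U$ be a set of unit vectors with Gaussian width $W$. Then $\inf_{\mathcal U}\|Gu\|\ge\sqrt{n-1}-W-t$ with probability at least $1-e^{-t^2/2}$.
- **Maurey–Pisier [28].** Let $\xi,\xi'$ be i.i.d. centered Gaussian vectors, $X$ a Lipschitz map and $\Phi$ a convex function. Then $\mathbb E\Phi(X(\xi)-\mathbb EX)\le\mathbb E\Phi(\frac\pi2DX(\xi)\xi')$.
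- **Warren [29].** Any $M$ real quadratics in $n\le M$ variables have at most $(CM/n)^n$ sign patterns.
- **Extragradient [30].** Let a monotone, $O(1)$-Lipschitz operator have a zero at distance $r$ from the starting point. The iterates stay within $O(r)$ of that point, and within $n$ steps the operator's value has norm $O(r/\sqrt n)$.

For random quantities, $o(\cdot)$ is meant in probability. For vectors, it refers to the Euclidean norm.

The first lemma is the conditioning method of [24, 3].

**Lemma 1.** Apply $\Psi$ and $\Psi^*$ to $O(\log^2M)$ vectors, each depending only on the environment, earlier results and independent randomness. Let $x_i$ be the Gram–Schmidt basis of the inputs to $\Psi$, projected on $c^\perp$. Let $v_j$ be that of the inputs to $\Psi^*$.

There are independent standard complex Gaussian vectors $w_i\in\mathbb C^M$ and $w_j'\in\mathbb C^P$, independent of the environment, such that $Z=\sum_iw_ix_i^*$ and $Y=\sum_jw_j'v_j^*$ satisfy
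$$\begin{aligned}\Psi x&=\langle c,x\rangle z+Zx+Y^*x+o(\sqrt M)\|x\|,\\ \Psi^*g&=\langle z,g\rangle c+Yg+Z^*g+o(\sqrt M)\|g\|,\\ Y^*Yg&=Pg+o(M)\|g\|\end{aligned} \tag{12}$$
for all $x$ and $g$ in the spans of the respective inputs.

*Proof.* The matrix $G=\Psi(I-cc^*)$ is Gaussian on $c^\perp$ and independent of $z$. When $x_i$ is created, the component of $Gx_i$ orthogonal to the earlier $v_j$ is conditionally standard Gaussian. Complete it to $w_i$ with auxiliary randomness, and define $w_j'$ symmetrically. For an earlier $v_j$, we have $\langle v_j,Gx_i\rangle=\langle w_j',x_i\rangle$. Hence
$$Gx_i=w_i+\sum_{j\text{ earlier}}v_j\big(\langle w_j',x_i\rangle-\langle v_j,w_i\rangle\big).$$
The scalars $\langle v_j,w_i\rangle$ for earlier $j$, and $\langle w_j',x_i\rangle$ for later $j$, are standard Gaussians. So are the $\langle c,w_j'\rangle$. All of them are $O(\log M)$ w.h.p. This gives the first line with polylogarithmic error, and the second is symmetric. The third follows from concentration of the Gram matrix of the $w_j'$. ∎

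The next lemma lets us treat the input of a denoiser as exactly Gaussian.

**Lemma 2.** Let $N\asymp M$ and fix $t>0$. Let $v\in\mathbb C^N$ be determined by the environment, with $\|v\|=O(\sqrt M)$ w.h.p. Let $\Xi$ be an independent standard complex Gaussian matrix with $O(\log^2M)$ columns. Suppose that random quantities $p,\mu,a,\sigma$ satisfy
$$p=\mu v+\Xi a+o(\sqrt M),\qquad|\mu|=1,\qquad\|a\|^2+\sigma^2=t^2+o(1),$$
with $\sigma$ bounded below w.h.p. Let $\tilde p=p+\sigma n$, where $n$ is a fresh standard complex Gaussian vector.

Let $h$ be a measurable map, possibly depending on the environment. Consider a property that includes $\|h\|\le C\sqrt M$, and that holds for the input $\mu_0v+tw$ with overwhelming probability, uniformly over fixed phases $\mu_0$ and with a common set $\mathcal A$. Then w.h.p. the property holds for $\tilde p$, with some $\mu_0=\mu+o(1)$. Moreover,
$$\Xi^*h(\tilde p)=a\,\langle n,h(\tilde p)\rangle/\sigma+o(M). \tag{13}$$

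*Proof.* Take a $1/M$-net of the triples $(\mu_0,a_0,\sigma_0)$ with $|\mu_0|=1$, $\|a_0\|^2+\sigma_0^2=t^2$ and $\sigma_0$ bounded below. It has $e^{o(M)}$ points.

Fix a net point and $\beta>0$. If $n^\circ$ is an independent standard Gaussian, then $\mu_0v+\Xi a_0+\sigma_0n^\circ$ has the assumed input law. The matrix $\Xi-n^\circ a_0^*/\sigma_0$ is independent of this input and of the environment, and its rows have bounded covariance. Call the outcome *bad* if the environment is in $\mathcal A$ and either the property fails or
$$\|(\Xi-n^\circ a_0^*/\sigma_0)^*h\|>\beta M .$$
Bad outcomes have probability $e^{-\Omega(M)}$.

Now select the net point nearest to $(\mu,a,\sigma)$, and define $n^\circ$ by $\tilde p=\mu_0v+\Xi a_0+\sigma_0n^\circ$. Condition on everything except $n$. Outside an event of vanishing probability, $n^\circ$ is Gaussian with mean $o(\sqrt M)$ and covariance $(1+o(1))I$. Its density relative to the standard Gaussian therefore has second moment $e^{o(M)}$.

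By Cauchy–Schwarz, the probability that a given net point is selected and is bad is $e^{o(M)-\Omega(M)}$. Sum over the net. Since $n^\circ=n+o(\sqrt M)$ and $\beta$ is arbitrary, (13) follows. ∎

The third lemma projects a Gaussian vector onto a section of a box, a device borrowed from discrepancy theory [23].

**Lemma 3.** Let $X$ be a $\mathcal{CN}(0,VI)$ vector projected on a subspace $E$. Let $\pi$ be its nearest point in $E\cap\{v:|\mathrm{Re}\,v_m|,|\mathrm{Im}\,v_m|\le R_m\text{ for all }m\}$. Then
$$\mathbb E\|X-\pi\|^2\le2V\sum_me^{-R_m^2/V}.$$

*Proof.* The set is convex and contains zero, so $\|X-\pi\|^2\le\mathrm{Re}\langle X-\pi,X\rangle$. By Stein's lemma, the right side has mean $\frac V2\mathbb E(\dim_{\mathbb R}E-\mathrm{div}\,\pi)$.

Almost everywhere, the Jacobian of $\pi$ is the orthogonal projector onto the directions of the face containing $\pi$. So $\dim_{\mathbb R}E-\mathrm{div}\,\pi$ is at most the number of active constraints. Finally, $\mathrm{Re}\,\pi_m$ and $\mathrm{Im}\,\pi_m$ are odd and $1$-Lipschitz in $X$. Each therefore reaches modulus $R_m$ with probability at most $2e^{-R_m^2/V}$. ∎

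Gordon's theorem does not apply directly to complex matrices, so we prove the version we need.

**Lemma 4.** Let $\mathcal C\subset\mathbb C^P$ be a closed convex cone with
$$\mathbb E\sup_{u\in\mathcal C,\,\|u\|\le1}\mathrm{Re}\langle w,u\rangle\le\sqrt D,\qquad D\le P/\delta .$$
Let $G$ be a standard complex Gaussian matrix with at least $D+\varepsilon P$ rows. There is $\eta=\eta(\varepsilon,\delta)\in(0,1)$ such that, for large $P$, we have $\|Gu\|\ge\eta\sqrt P\|u\|$ on $\mathcal C$ with probability at least $1-e^{-\eta^2P}$.

*Proof.* Take disjoint blocks $G_1,G_2$ of $\lceil D+\varepsilon P/2\rceil$ and $\lfloor\varepsilon P/3\rfloor$ rows. Work in real coordinates, where $J$ denotes multiplication by $i$. Let $h=w/\sqrt P$ be independent of $G$. For a constant $\Lambda$, define
$$F(B)=\min_{u\in\mathcal C}\big\{\Lambda\|Bu\|^2/P+\|u\|^2-2h^{\mathsf T}u\big\}\in[-\|h\|^2,0].$$

We compare $G_1$ with a real matrix $G_{\mathbb R}$ of the same real size, with i.i.d. $\mathcal N(0,1/2)$ entries. Their entry covariances differ by $J_{ab}J_{ij}/2$. Along the Gaussian interpolation between them, the derivative of $\mathbb EF$ is
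$$\tfrac14\,\mathbb E\sum J_{ab}J_{ij}\,\partial_{ai}\partial_{bj}F .$$
To evaluate it, approximate the constraint by smooth convex penalties. The minimizer satisfies $\|u\|\le2\|h\|+1$, and the Hessian in $u$ satisfies $\mathsf H\succeq2I$. Implicit differentiation gives
$$\partial_{ai}\partial_{bj}F=\tfrac{2\Lambda}P\delta_{ab}u_iu_j-\ell_{ai}^{\mathsf T}\mathsf H^{-1}\ell_{bj},\qquad\ell_{ai}=\tfrac{2\Lambda}P\big((Bu)_ae_i+u_iB^{\mathsf T}e_a\big).$$
Since $J$ is antisymmetric, only the two cross terms in the second expression survive the sum. They are $O(\Lambda^2\|B\|^2\|u\|^2/P^2)$, uniformly in the penalty. Thus $\mathbb EF(G_1)=\mathbb EF(G_{\mathbb R})+o(1)$. Gordon's theorem gives $\mathbb EF(G_{\mathbb R})\ge-C/\Lambda-o(1)$, with $C=C(\varepsilon,\delta)$.

Let $\mathcal U$ be the set of unit vectors $u\in\mathcal C$ with $\|G_1u\|^2\le P/\Lambda$. Testing nonnegative multiples of these vectors gives $F(G_1)\le-\frac12\sup_{\mathcal U}(h^{\mathsf T}u)_+^2$. So, with probability at least $3/4$, the set $\mathcal U$ has Gaussian width $O(\sqrt{P/\Lambda})$.

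For large $\Lambda$, Gordon's theorem applied to the real Gaussian map $u\mapsto\mathrm{Re}\,G_2u$ then gives $\|G_2u\|^2\ge P/\Lambda$ on $\mathcal U$ w.h.p. Hence the median of $\inf_{u\in\mathcal C,\|u\|=1}\|Gu\|$ is at least $\sqrt{P/\Lambda}$. Gaussian concentration finishes the proof, with $\eta=1/(2\sqrt\Lambda)$. ∎

## C Proof of Proposition 1

We write $o_A(1)$ for a quantity that tends to zero as $A\to\infty$, uniformly in $V\le V_0$ and $M$.

### C.1 A scalar inequality

**Lemma 5.** There are absolute constants $\theta\in(0,1/4)$ and $C_0,C_1$ with the following property. Let $x\ne-1$, let $\hat\eta\in\mathbb C$, and let $|\eta|,|\rho|,|\zeta|\le\theta$. Put
$$u=\frac{1+\hat\eta}{1+x},\qquad F=\frac{\psi(u)}{\overline{1+x}},\qquad\mathcal D=\mathrm{Re}\big[\overline{(\hat\eta-\eta)}(F+\rho)\big].$$
Then
$$\begin{aligned}|x-\phi(u)|^2\le{}&2\mathrm{Re}(\bar\eta x)-|\eta|^2-2\mathrm{Re}(\bar\eta^2\rho)+C_1\mathcal R\\&+2\mathrm{Re}(\bar\eta F)+2\mathrm{Re}\big(\bar\zeta(F+\rho)\big)+C_0\mathcal D,\end{aligned} \tag{14}$$
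where
$$\mathcal R=|\eta\rho|^2+|x-\eta-\rho|^2+|\eta^2-\zeta|^2+\mathbb 1\{|x|>3\theta\}\big(|1+x|^3+|1+x|^{-3/2}\big).$$

*Proof.* Write $\phi=\phi(u)$ and $v=\hat\eta-\eta$. Expanding $|\eta+(x-\eta-\phi)|^2$ shows that (14) is equivalent to $\mathcal B\le C_0\mathcal D+C_1\mathcal R$, where
$$\mathcal B=|x-\eta-\phi|^2-2\mathrm{Re}\big[\bar\eta(\phi+F-\bar\eta\rho)\big]-2\mathrm{Re}\big[\bar\zeta(F+\rho)\big].$$
Take $\theta\le\theta_0/100$ sufficiently small.

*Case 1: $|x|\le3\theta$ and $|\hat\eta|\le\theta_0/2$.* Here $|u-1|\le\theta_0$, so
$$F=\frac{\hat\eta-x}{|1+\hat\eta|^2},\qquad\phi=-\overline{(1+\hat\eta)}\,F .$$
With $e=x-\eta-\rho$, we have
$$F+\rho=\frac{v-e}{|1+\hat\eta|^2}+\rho\big(1-|1+\hat\eta|^{-2}\big)=\frac v{|1+\hat\eta|^2}+O(|e|+|\eta\rho|+\theta|v|).$$
Hence $|F+\rho|^2\le C(|v|^2+\mathcal R)$ and $\mathcal D\ge|v|^2/2-C\mathcal R$. Substituting for $\phi$ gives
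$$\mathcal B=\big|e+\overline{(1+\hat\eta)}(F+\rho)-\bar{\hat\eta}\rho\big|^2+2\mathrm{Re}\big[\overline{(\eta^2-\zeta+\eta v)}(F+\rho)\big]-2\mathrm{Re}(\overline{\eta v}\,\rho).$$
This is at most $C(|v|^2+\mathcal R)$.

For the other two cases, put $U=1+|u|$ and $k=|1+x|$. Then
$$|F|\le CU^{1/2}/k,\qquad|v|\le kU+2,\qquad\mathcal B\le C(1+k^2+|F|).$$
Since $\hat\eta-x=(u-1)(1+x)$, we also have
$$\mathcal D=\mathrm{Re}\big[\overline{\psi(u)}(u-1)\big]+\mathrm{Re}\big[\bar F(x-\eta)\big]+\mathrm{Re}(\bar\rho v). \tag{15}$$

*Case 2: $|x|\le3\theta$ and $|\hat\eta|>\theta_0/2$.* Now $|u-1|\ge\theta_0/3$. By the strict monotonicity and growth of $\psi$, the first term of (15) is at least $c_0U^{3/2}$, where $c_0>0$ does not depend on $\theta$. The other two terms are $O(\theta U)$. So $\mathcal D\ge c_0U^{3/2}/2$, while $\mathcal B\le CU^{1/2}$.

*Case 3: $|x|>3\theta$.* By (15),
$$\mathcal D\ge c_0U^{3/2}-C\big(1+U^{1/2}(1+1/k)+kU\big).$$
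Young's inequality gives $\mathcal D\ge c_0U^{3/2}/2-C(k^3+k^{-3/2})$. It also gives $\mathcal B\le C(U^{3/2}+k^3+k^{-3/2})$.

Choosing $C_0$ large, and then $C_1$ large, covers all three cases. ∎

### C.2 The main coordinates

Equation (7) is continuous, coercive and strictly monotone in $u|_{\mathcal G}$, so it determines $u|_{\mathcal G}$ uniquely.

Condition on $\omega$ and restrict all vectors to $\mathcal G$. Let $T$ be the projector onto $\mathcal T=\{\omega s/d:s\in\mathcal S\}$, and let $Q=I-T$. Let $\mathcal K$ be the box of Lemma 3 with $R_m=\theta|\omega_m|/2$. Define the nearest points
$$h=\mathrm{Proj}_{\mathcal T\cap\mathcal K}(\xi),\qquad q=\mathrm{Proj}_{\mathcal T^\perp\cap\mathcal K}(\xi),\qquad t=\mathrm{Proj}_{\mathcal T\cap\mathcal K}(h^2/\omega).$$

Apply Lemma 5 at each coordinate, with
$$x=\xi/\omega,\quad\hat\eta=\hat s/d-1,\quad\eta=h/\omega,\quad\rho=q/\omega,\quad\zeta=t/\omega .$$
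Multiply by $|\omega_m|^2$ and sum. Equation (7) says exactly that $\omega F\in\mathcal T^\perp$. Also $q\in\mathcal T^\perp$, while $h$, $t$ and $\omega\hat\eta$ lie in $\mathcal T$. So the second line of (14) sums to zero. Using $2\mathrm{Re}\langle h,\xi\rangle-\|h\|^2\le\|T\xi\|^2$, we obtain
$$\begin{aligned}\|g_2-\xi\|_{\mathcal G}^2\le{}&\|T\xi\|^2-2\mathrm{Re}\langle h^2/\omega,q\rangle\\&+C_1\big(\|hq/\omega\|^2+\|\xi-h-q\|^2+\|h^2/\omega-t\|^2+\Sigma\big),\end{aligned} \tag{16}$$
where
$$\Sigma=\sum_{m\in\mathcal G}|\omega_m|^2\,\mathbb 1\{|\xi_m|>3\theta|\omega_m|\}\big(|z_m/\omega_m|^3+|\omega_m/z_m|^{3/2}\big).$$
The estimator no longer appears on the right side.

**Conditional means.** Put $h_0=T\xi$ and $q_0=Q\xi$, which are independent. Define
$$B_\omega=V\sum_{m\in\mathcal G}e^{-\theta^2|\omega_m|^2/4V},\qquad\Gamma=\sum_{m\in\mathcal G}\frac{T_{mm}Q_{mm}}{|\omega_m|^2}.$$
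We bound the terms of (16) in turn.

1. We have $\mathbb E\|T\xi\|^2\le VL$.

2. The inner product has mean zero, because $h$ is a function of $h_0$ and $q$ is an odd function of $q_0$.

3. By Lemma 3, both $\mathbb E\|h-h_0\|^2$ and $\mathbb E\|q-q_0\|^2$ are at most $2B_\omega$. So $\mathbb E\|\xi-h-q\|^2\le4B_\omega$.

4. The box constraints give, coordinatewise,
$$|hq|\le|h_0q_0|+\theta|\omega|(|h-h_0|+|q-q_0|).$$
Hence $\mathbb E\|hq/\omega\|^2\le2V^2\Gamma+CB_\omega$.

5. Put $X=T(h^2/\omega)$, so that
$$\|h^2/\omega-t\|^2=\|Q(h^2/\omega)\|^2+\mathrm{dist}^2(X,\mathcal T\cap\mathcal K).$$
We treat these two parts separately.

For the first part, Wick's formula and the identity $\sum_{n\ne m}|T_{mn}|^2=T_{mm}Q_{mm}$ give
$$\mathbb E\|Q(h_0^2/\omega)\|^2=2V^2\sum_{m,n}\frac{Q_{nm}T_{mn}^2}{\omega_m\bar\omega_n}\le2V^2\Big(\sum_m\frac{Q_{mm}T_{mm}^2}{|\omega_m|^2}+\sum_{m\ne n}\frac{|T_{mn}|^2}{|\omega_m|^2}\Big)\le4V^2\Gamma .$$
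To replace $h_0$ by $h$, use the coordinatewise bound
$$\frac{|h^2-h_0^2|}{|\omega|}\le2|h-h_0|+\frac{2|h_0|^2}{|\omega|}\,\mathbb 1\{|h_0|>|\omega|\}.$$
Each entry of $h_0$ is Gaussian with variance at most $V\le|\omega_m|^2$. So the right side has expected squared norm at most $CB_\omega$.

For the second part, the map $\xi\mapsto X$ is $2\theta$-Lipschitz. It has mean zero, since $h(i\xi)=ih(\xi)$. Given $\xi$, the Gaussian vector $\frac\pi2DX(\xi)\xi'$ lies in $\mathcal T$, and its covariance is at most that of $h_0$ because $\pi\theta<1$. The Maurey–Pisier inequality, Jensen's inequality and Lemma 3 give
$$\mathbb E\,\mathrm{dist}^2(X,\mathcal T\cap\mathcal K)\le\mathbb E\,\mathrm{dist}^2(h_0,\mathcal T\cap\mathcal K)\le2B_\omega .$$

Thus, apart from $\Sigma$, the right side of (16) has conditional mean at most
$$VL+C(V^2\Gamma+B_\omega).$$
It is a linear combination of squared norms of $O(1)$-Lipschitz functions of $\xi$ that vanish at zero. So it exceeds its mean by any fixed multiple of $M$ with exponentially small probability.

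**Averaging over $\omega$.** The density of $|\omega_m|^2$ is at most $1/(1-V_0)$. Hence $\mathbb EB_\omega=o_A(1)V^2M$, and Hoeffding's inequality applies to $B_\omega$.

For $m\in\mathcal G$, we have
$$T_{mm}=\frac{k_m|\omega_m|^2}{1+k_m|\omega_m|^2},\qquad k_m=\sup_{e\in\mathcal S/d}\frac{|e_m|^2}{\sum_{n\in\mathcal G\setminus\{m\}}|\omega_ne_n|^2}\in[0,\infty].$$
The variable $k_m$ is independent of $\omega_m$. Given $k_m$, the $m$-th term of $\Gamma$ has mean at most
$$\mathbb E\frac{k_m}{(1+k_m|\omega_m|^2)^2}\le\frac{\min(k_m,1)}{1-V_0}.$$
The factor $Q_{mm}$ is what prevents a logarithm here.

On the event $A\le|\omega_m|\le2A$, we have $m\in\mathcal G$ and $T_{mm}\ge\min(k_m,1)/2$. The probability of this event is bounded below in terms of $A$ and $V_0$. Since $\sum_mT_{mm}\le L$, it follows that
$$\mathbb E\Gamma\le C(A,V_0)L .$$

Extend $T$ by zero outside $\mathcal G$. Changing one $\omega_m$ changes $T$ by a difference of two projectors of rank at most one, because the two ranges share the vectors with $s_m=0$. So $\Gamma$ changes by $O(1/V)$, and the bounded differences inequality applies.

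**The term $\Sigma$.** Given $|\omega_m|^2=Vs$ with $s\ge1$, the ratio $\xi_m/\omega_m$ has density $(s/\pi)e^{-s|x|^2}$. The function $|1+x|^{-3/2}$ is locally integrable in the plane. So the $m$-th term has conditional mean at most $CVse^{-c_1s}$ for an absolute $c_1>0$, and $\mathbb E\Sigma=o_A(1)V^2M$.

The terms with $|z_m|\in[a,1/a]$ are bounded and independent, so Hoeffding's inequality applies to them. The others sum to at most
$$C(V,A,R)\sum_m\big(|z_m|^3+|z_m|^{-3/2}\big)\,\mathbb 1\{|z_m|\notin[a,1/a]\}.$$
For small $a$, this is w.h.p. an arbitrarily small multiple of $M$. We include this condition in $\mathcal A$.

Altogether, with overwhelming probability,
$$\|g_2-\xi\|_{\mathcal G}^2\le VL+C(A,V_0)V^2L+o_A(1)V^2M. \tag{17}$$

### C.3 The small coordinates

Put $X_m=\mathrm{sgn}(\omega_m)/z_m$. In terms of $e=s/d$, the loss in (8) is $|e_mX_m-1|$. Let $\Phi(e)=\mathbb E|eX_1-1|$. This function is convex and coercive. By dominated convergence, it is jointly continuous in $(e,V)\in\mathbb C\times[0,V_0]$.

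Its minimizer is a weighted geometric median of $1/X_1$. The minimizer is unique: for $V>0$ the law of $1/X_1$ has a planar density, and for $V=0$ it has a positive density on $(0,\infty)$. It is nonzero, because averaging over circles gives
$$\mathbb E[X_1\mid\omega_1]=\mathbb P(|\xi_1|<|\omega_1|\mid\omega_1)/|\omega_1|>0 .$$
We define $e_*=e_*(V)$ to be this minimizer. It is continuous in $V$.

**Claim.** For each $\beta\in(0,1/3)$, if $L/M$ is sufficiently small in terms of $\beta$ and $V_0$, then with overwhelming probability $|e_*d_m/\tilde s_m^{\,i}-1|\le\beta$ for all but $\beta M$ of the $M$ indices.

To prove this, let $\Phi_B(e)=\mathbb E\min(|eX_1-1|,B)$. On bounded sets, $\Phi_B\to\Phi$ uniformly as $B\to\infty$. For large $B$ and $|e|$, we have $\Phi_B(e)\ge2$, whereas $\Phi(e_*)\le1$. By compactness there are $\chi>0$ and $B$, independent of $V$, such that
$$\Phi_B(e)\ge\Phi(e_*)-\chi\beta/2+\chi\,\mathbb 1\{|e_*/e-1|>\beta\}. \tag{18}$$

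Next write $\min(|e_mX_m-1|,B)=\int_0^B\mathbb 1\{|e_mX_m-1|>a\}\,da$. For each $a$, these indicators are determined by the signs of $M$ quadratics in $2L$ real variables. Symmetrization and Warren's bound give
$$\mathbb E\sup_{e\in\mathcal S/d}\Big|\sum_{m\in I_i}\min(|e_mX_m-1|,B)-\frac12\sum_{m=1}^M\Phi_B(e_m)\Big|\le CB\sqrt{ML\log(CM/L)} .$$
The supremum concentrates exponentially by bounded differences.

The competitor $s=e_*d$ has loss at most $M(\Phi(e_*)+\chi\beta/8)/2$ with overwhelming probability. Indeed, its terms differ from $|e_*|/|z_m|$ by at most one, and we include the law of large numbers for $\sum_{I_i}1/|z_m|$ in $\mathcal A$. For small $L/M$, we conclude that
$$\sum_m\Phi_B(\tilde s_m^{\,i}/d_m)\le M(\Phi(e_*)+\chi\beta/2).$$
Together with (18), this proves the claim.

Now condition on the split and on the data in $I_i$. The remaining coordinates are independent, and each satisfies $|\omega_m|<A\sqrt V$ with probability at most $A^2V/(1-V_0)$.

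At such a coordinate, if the bound in the claim holds, the candidate output is $\xi_m+\beta'z_m$ with $|\beta'|\le\beta$. It is rejected only when $|\xi_m|>A\sqrt V/2$. The squared error is therefore at most
$$\beta^2|z_m|^2+|\xi_m|^2\,\mathbb 1\{|\xi_m|>A\sqrt V/2\}.$$
At a small coordinate among the $\beta M$ exceptional indices, it is at most $2A^2V+2|\xi_m|^2$. By Bernstein's inequality, the small coordinates contribute at most
$$\big(o_A(1)+C(V_0)A^4\beta\big)V^2M \tag{19}$$
with overwhelming probability.

### C.4 Choice of constants and running time

Choose $A$, then $\beta$, then $\lambda_0$, so that (17) and (19) sum to at most $VL+\kappa V^2M/2$. None of these choices depends on $V$. Finally, choose $R\ge2A$ with $\mathbb P(|\omega_1|>R)\le\kappa V/4$. The coordinates with $|\omega_m|>R$ then contribute at most $\kappa V^2M/2$ with overwhelming probability. This proves (9).

Problem (8) is a second-order cone program, and solving it to additive error one suffices. In the variable $v=\omega u$, equation (7) asks for a zero of the projection of $\omega\psi(v/\omega)$ onto a known subspace. This operator is monotone and $O(1)$-Lipschitz, and coercivity bounds its zero by $O(M)$ in norm.

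The extragradient method therefore reaches residual $M^{-10}$ in polynomial time. Include $\min_m|z_m|\ge1/M$ in $\mathcal A$. Then the terms that cancelled in (16) sum to $o(1)$, which does not affect the bound. ∎

## D Proof of Theorem 1

Take $\lambda_0\le\gamma^2\delta/65$, small enough for Proposition 1 with $\kappa/4$ in place of $\kappa$. Let $Z,Y$ be as in Lemma 1. We show by induction that, for a single random phase $\mu$, iteration $j$ starts with
$$\langle c,\hat c_j\rangle=\mu+o(1),\qquad p=\mu z+Z\hat c_j+o(\sqrt M),\qquad\|\hat c_j\|^2-1\le t_j^2-\Omega(1). \tag{20}$$
This implies the theorem, since $t_j^2/(1+t_j^2)=V_j$.

### D.1 Induction initialization

**The spectral method.** Let $\ell=\lfloor\gamma^2\delta M/64\rfloor\ge L$. From $y$ and $H$, form a rank-$\ell$ projector $\Pi$ whose range contains $\{\mathrm{sgn}(y)\bar s:s\in\mathcal S\}$. Run $\lceil\log^2M\rceil$ power iterations on $\Pi\Psi\Psi^*\Pi$ from a random start, obtaining a unit vector $u$. Let $\hat\rho\in(0,1)$ solve
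$$\|\Psi^*u\|^2=P+\ell+\sqrt{\ell P}\,(\hat\rho+1/\hat\rho).$$
Then set
$$x=\frac{\Psi^*u}{1+\hat\rho\sqrt{\ell/P}},\qquad\nu=\sqrt{\|x\|^2-P},\qquad\hat c_0=\frac x\nu,\qquad p=\frac{\Psi x-Pu}\nu .$$

**Analysis.** The range of $\Pi$ contains $|d|\,\mathrm{sgn}(z)$. By (10) and the arithmetic–geometric mean inequality, $\|d\|_1^2\ge\gamma M\|d\|^2$. Chebyshev's inequality then gives, w.h.p.,
$$a^2:=\|\Pi z\|^2\ge\Big(\sum_m|d_mz_m|\Big)^2\Big/\|d\|^2\ge\gamma M/2 .$$
Hence $\rho:=\sqrt{\ell P}/(a^2-\ell)$ is at most $1/2$. It is also bounded below.

For the analysis only, we insert auxiliary products before those of the algorithm, as in [25]. They perform $\lceil\log M\rceil$ steps of bidiagonalization (compare [26]) of $\Pi G$, where $G=\Psi(I-cc^*)$. Starting from $v_1=\Pi z/a$ and $\beta_0=0$,
$$G^*v_j=\beta_{j-1}x_{j-1}+\alpha_jx_j,\qquad\Pi Gx_j=\alpha_jv_j+\beta_jv_{j+1}.$$
Here $\alpha_jx_j$ is the projection of $w_j'$ away from $c$ and the earlier $x_i$. Likewise, $\beta_jv_{j+1}$ is the projection of $\Pi w_j$ away from $v_1,\dots,v_j$. So, up to polylogarithmic errors,
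$$\alpha_j=\sqrt P,\qquad\beta_j=\sqrt\ell,\qquad Yv_j=\sqrt P\,x_j .$$

Let $u_0=\sqrt{1-\rho^2}\sum_j\rho^{j-1}v_j$. The recurrences and the identity $a^2=\ell+\sqrt{\ell P}/\rho$ give
$$\Psi^*u_0=a\sqrt{1-\rho^2}\,c+\big(1+\rho\sqrt{\ell/P}\big)Yu_0+o(\sqrt M),$$
$$\Pi\Psi\Psi^*u_0=\big(P+\ell+\sqrt{\ell P}(\rho+1/\rho)\big)u_0+o(M).$$

By interlacing, the second eigenvalue of $\Pi\Psi\Psi^*\Pi$ is at most $\|\Pi G\|^2\le(\sqrt P+\sqrt\ell)^2+o(M)$. Since $\rho\le1/2$, there is a spectral gap of order $M$. Thus $u=\mu u_0+o(1)$ for some phase $\mu$, and $\hat\rho=\rho+o(1)$. It follows that
$$x=\mu\nu c+Yu+o(\sqrt M),\qquad\nu^2=\frac{a^2(1-\rho^2)}{(1+\rho\sqrt{\ell/P})^2}+o(M)\ge0.3\,\gamma M,$$
where we used $\ell\le P/64$.

By (12), $\Psi x=\mu\nu z+Zx+Pu+o(M)$. Also,
$$\|\hat c_0\|^2-1=P/\nu^2\le\frac1{0.3\,\gamma\delta}<\frac4{\gamma\delta}=t_0^2 .$$
This proves (20) for $j=0$.

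### D.2 The induction recursion

Assume (20), and drop the index $j$.

**Calibration.** Put $\omega=(1-V)\tilde p$ and $\xi=\mu z-\omega$. For a fixed phase $\mu$ and the ideal input $\tilde p=\mu z+tw$, this is model (6) with $(z,d)$ replaced by $(\mu z,\bar\mu d)$.

Apply Lemma 2 with $v=z$, $\Xi=[w_i]$ and $a_i=\langle x_i,\hat c\rangle$. The property we use consists of (9) and the concentration of $\|\xi\|^2$, which together give $\|g\|=O(\sqrt M)$. We obtain
$$\|\xi\|^2-\|\xi-g\|^2\ge V(M-L)(1-\kappa V/2)-o(M), \tag{21}$$
$$Z^*g=\alpha(\hat c-\mu c)+o(M).$$
The second relation gives $\langle\tilde p,g\rangle=\bar\mu\langle z,g\rangle+\alpha t^2+o(M)$. Therefore
$$\nu P=\bar\mu\langle z,g\rangle-\alpha+o(M)=\langle\xi,g\rangle/V+o(M).$$
By (21), $|\nu|$ is bounded below. By (12),
$$\Psi^*g-\alpha\hat c=\mu\nu Pc+Yg+o(M).$$

We always have $|\langle\xi,g\rangle|^2/\|g\|^2\ge\|\xi\|^2-\|\xi-g\|^2$. So, after the rescaling in line 3,
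$$r=\mu c+Yg/P+o(1),\qquad\frac{\|g\|^2}P\le\frac V{\delta_{\rm eff}(1-\kappa V/2)}+o(1)\le\tau^2-\Omega(1).$$

**Denoising.** Apply Lemma 2 to $\sqrt P\,r$, with $v=\sqrt Pc$, $\Xi=[w_i']$ and $a_i=\langle v_i,g\rangle/\sqrt P$. By Assumption 1, Gaussian concentration and (11), there is a scalar $a'$ with $|a'|\le2$ such that
$$\|a'x-\mu c\|^2\le V_{j+1}-\Omega(1),\qquad\|x\|=O(1)$$
hold for the ideal input with overwhelming probability. They therefore hold w.h.p. for the actual input. In particular, $|\langle c,x\rangle|$ is bounded below and $\sin^2\angle(x,c)\le V_{j+1}-\Omega(1)$.

Relation (13) reads $Y^*x=\alpha g+o(\sqrt M)$. Hence $\langle\tilde r,x\rangle=\bar\mu\langle c,x\rangle+\alpha\tau^2+o(1)$, and so $\nu=\bar\mu\langle c,x\rangle+o(1)$. Finally, (12) gives
$$\Psi x-\alpha g=\langle c,x\rangle z+Zx+o(\sqrt M).$$
Dividing by $\nu$ proves (20) for $j+1$. ∎

## E Proof of Theorem 2

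### E.1 Part (a)

Decrease $\kappa$ so that $\kappa\le\min(1/2,1-V_0)$. Apply Theorem 1 with $\delta_{\rm eff}=\Delta+\varepsilon$, and put $x=\Delta/(\Delta+\varepsilon)<1$. For $V_j\le V_0$ we have $\Delta\tau_j^2\le1$, so Definition 1 gives
$$\mathcal E(\tau_j)\le\frac{xV_j}{1-\kappa V_j(1-x)}\le\frac{2x}{1+x}\,V_j .$$
Any geometric schedule with ratio strictly between $2x/(1+x)$ and $1$ therefore satisfies (11).

### E.2 Part (b)

The procedure below is invariant under scaling of $y$, so assume $\|d\|^2=M$. Let $\mathcal C$ be the closed descent cone of $f$ at $c$. For $u\in\mathcal C$ and $s\in\vartheta\,\partial f(c)$, we have $\mathrm{Re}\langle w,u\rangle\le\|w-s\|\|u\|$. So (5) gives the width bound of Lemma 4.

**Step 1: a uniform lower bound.** Let $\Psi'=\Psi(I-cc^*)+z'c^*$, where $z'$ is an independent copy of $z$. Then $\Psi'$ is standard Gaussian and independent of $z$.

We claim that there are constants $\varphi\le1/20$ and $\eta_1\in(0,1)$ such that, w.h.p., for all $s\in\mathcal S$ and all unit $u\in\mathcal C$,
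$$X=sz/d+\Psi'u\quad\text{has at least }8\varphi M\text{ entries of modulus at least }\eta_1. \tag{22}$$

Indeed, fix a set $J$ of $M-\lceil8\varphi M\rceil$ indices. Restrict $\Psi'$ to these rows and project away from $(z\mathcal S/d)|_J$. Given $z$, the result is a standard Gaussian matrix with at least $D+\varepsilon P/2$ rows, if $\varphi$ is small. By Lemma 4, $\|X_J\|\ge\eta\sqrt P$ for all $s,u$, except with probability $e^{-\eta^2P}$. For small $\varphi$, a union bound over $J$ proves (22) with $\eta_1=\eta\sqrt\delta/2$.

Statement (22) is unchanged when $\mathcal C$ is multiplied by a phase.

Next, $\max(1,x)\le e^x$ for $x\ge0$, so (10) gives $\prod_m\min(1,|d_m|^2)\ge(\gamma/e)^M$. Also $\|\Psi\|,\|\Psi'\|=O(\sqrt M)$ w.h.p. We can therefore fix $\theta\in(0,1)$ such that, for every unit $u$, each of
$$|d_m|\ge\theta,\qquad|z_m|\ge\theta,\qquad|(\Psi'u)_m|\le1/\theta \tag{23}$$
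fails for at most $\varphi M$ indices.

**Step 2: a pilot estimate of the gains.** Let $\eta_0>0$ be a small constant. Part (a) supplies a unit vector $c^0$ such that, after rephasing $(c,d)$, we have $\langle c^0,c\rangle>0$ and $\|c^0-c\|\le\eta_0$.

Remove the $\lfloor\varphi M\rfloor$ indices with largest $|y_m|$, and the $\lfloor\varphi M\rfloor$ indices with smallest $|(\Psi c^0)_m|$. On the remaining set $I$, put $\hat d=y/\Psi c^0$. For small $\eta_0$, w.h.p., we have $|y_m|\le R'$ and $|(\Psi c^0)_m|\ge1/R'$ on $I$, where $R'=R'(\varphi)$. We claim that
$$\|\hat d-d\|_I^2\le C\eta_0M. \tag{24}$$

Where $|d_m|^2\le1/\eta_0$, this follows from $\hat d-d=d\,\Psi(c-c^0)/\Psi c^0$. There are at most $\eta_0M$ other indices, and each contributes at most
$$2R'^4+2|d_m|^2\,\mathbb 1\{|y_m|\le R'\}.$$
The variable $|d_m|^2\mathbb 1\{|y_m|\le R'\}$ has mean at most $R'^2$ and variance at most $R'^2|d_m|^2$. Chebyshev's inequality now gives (24).

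In particular, for small $\eta_0$, we have $\theta M/2\le\|\hat d\|_{1,I}\le2M$.

**Step 3: the iteration.** Put $c^\star=c/\langle c^0,c\rangle$ and $d^\star=\langle c^0,c\rangle d$. Let $e_t=2^{1-t}\eta_0$ and $\beta=\varphi\theta\eta_1/32$. Given $c^t$, obtain $(d^{t+1},c^{t+1})$ by minimizing $f(c')$ over $(d',c')\in\mathcal S\times\mathbb C^P$, subject to
$$\langle c^0,c'\rangle=1,\qquad\big\|y-d'\,\Psi c^t-\hat d\,\Psi(c'-c^t)\big\|_{1,I}\le\beta e_t\|\hat d\|_{1,I}. \tag{25}$$
We show by induction that $\|c^t-c^\star\|\le e_t$. This holds for $t=0$.

The residual of $(d^\star,c^\star)$ in (25) is $(d^\star-\hat d)\Psi(c^\star-c^t)$. By (24), its $\ell_1$ norm is at most $C\sqrt{\eta_0}\,e_tM$. So this pair is feasible when $\eta_0$ is small. Hence $c^{t+1}-c^\star=eu$, where $e\ge0$ and $u\in\mathcal C$ is a unit vector orthogonal to $c^0$. We may assume $e>0$.

Subtracting the two residuals gives, for some $s\in\mathcal S$,
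$$e\,\big\|s\,\Psi c^t+\hat d\,\Psi u\big\|_{1,I}\le4\beta e_tM. \tag{26}$$

Since $|\langle c,u\rangle|\le\eta_0$, both $\Psi c^t-z$ and $\hat d\,\Psi u-d\,\Psi'u$ have $\ell_1$ norm $O(\sqrt{\eta_0}M)$ on $I$. For small $\eta_0$, each therefore exceeds $\eta_1\theta^2/8$ in modulus on at most $\varphi M$ indices.

Discard these indices, those outside $I$, and those violating (23). At least $\varphi M$ of the indices in (22) remain. At each of them, put $\chi=(\Psi c^t)_m/z_m-1$, so that $|\chi|\le\eta_1\theta/8$. Then
$$\frac{|(s\,\Psi c^t+\hat d\,\Psi u)_m|}{|d_m|}\ge|X_m||1+\chi|-|\chi||(\Psi'u)_m|-\frac{\eta_1}8\ge\frac{\eta_1}4 .$$
So the norm in (26) is at least $\varphi\theta\eta_1M/4$, which gives $e\le e_t/2$. All the events used are independent of $t$. This completes the induction.

For $f=0$ and $f=\|\cdot\|_1$, problem (25) is a second-order cone program. It suffices to solve it to tolerance $e_tM^{-10}$, with $\beta$ halved. For the $\ell_1$ norm, rescaling the approximate solution by $1-O(e_tM^{-10})$ in the analysis returns it to the sublevel set $\{f\le f(c^\star)\}$. ∎

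## F Proof of Proposition 2

Let $B=M/L$, and let $h_{jk}$ be the orthonormal complex Hermite polynomials. Given $(d,c)$, expectations of polynomials are represented in $L^2(\mathbb P_0)$ by truncations of
$$\prod_m\sum_{j,k\ge0}h_{jk}(y_m)\,\overline{h_{jk}(d_m(\Psi c)_m)} .$$
The term $(j,k)$ has degree $2(j+k)$.

Take the inner product of this series with the one for an independent copy $(d',c')$. Row $m$ contributes $\sum_{j,k}t^j\bar t^k$, where $t=d_m\bar d_m'\langle c',c\rangle$. After averaging over its phase, each block contributes
$$\sum_k\binom{B+k-1}k^2|\langle c,c'\rangle|^{2k}.$$
Since $\binom{B+k-1}k\le B^k$, the coefficient of $|\langle c,c'\rangle|^{2n}$ in the product over blocks is at most
$$B^{2n}\binom{L+n-1}n\le\frac{B^{2n}(L+n)^n}{n!}.$$
This coefficient corresponds to degree $4n$.

Let $X$ be the size of the intersection of the two supports. Its $j$-th factorial moment is at most $(K^2/P)^j$, so $\mathbb EX^n\le(K^2/P+n)^n$. Averaging over the phases of the entries gives
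$$\mathbb E|\langle c,c'\rangle|^{2n}\le n!\,K^{-2n}\,\mathbb EX^n .$$
By Cauchy–Schwarz, for $\deg F\le aP$,
$$\frac{|\mathbb EF|^2}{\mathbb E_0|F|^2}\le\sum_{n\le aP/4}\Big[\frac{M^2}{LP}\Big(1+\frac nL\Big)\Big(1+\frac{nP}{K^2}\Big)\Big]^n .$$
For small $a$, the bracket is at most $1-\varepsilon/2$. The sum is then at most $2/\varepsilon$. ∎
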